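\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\frep}{f_{\mathrm{rep}}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\refine}{\textsc{ReFine}}

\title{Re-centering Taylor Polynomials is Sufficient to Prove\\ the Risk Bound for Residual Feature Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual feature integration guards against negative transfer by adding a trainable ReLU network to a linear probe on frozen features. Xu, Nakada, Zhang and Li bounded its risk by a rate that ranges from nonparametric to nearly parametric, according to the quality of the features. The difficult part of their proof is an imported approximation theorem, which is proved by building networks for squares, products, monomials, polynomials and cutoffs. We give a short, self-contained proof of the risk bound in which a single recursion replaces this chain. The recursion reads one base-$K$ digit of the input and re-centers a Taylor polynomial at that digit. Re-centering is linear in the coefficients, so the network only chooses among fixed affine maps and never multiplies two variables. Parameter rounding and one exponential moment finish the proof. We obtain the same bound, with its single logarithm, for all smoothness levels, dimensions and tuning parameters. We also make explicit three conventions that the original proof uses, and show that none can be omitted.
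\end{abstract}

\section{Introduction}

A representation learned on a source task may help or harm prediction on a target task. Xu, Nakada, Zhang and Li \cite{xu} proposed a safeguard called residual feature integration (\refine), which fits a linear function of the frozen representation jointly with a new network on the raw input. Their main result \cite[Theorem~4.1]{xu} shows that, up to a logarithm, the estimator retains the rate of training from scratch and improves on it when the representation leaves a small residual.

Their proof combines three outside results: an approximation theorem \cite[Theorem~3.1]{pv}, an entropy bound \cite[Lemma~21]{ni}, and an oracle inequality \cite[Lemma~4]{sh}. Most of the work lies in the first. To obtain a single logarithm, the argument needs to approximate a $\beta$-H\"older function of $d$ variables to accuracy $K^{-\beta}$ with $O(K^d)$ parameters of polynomial size, at a depth independent of $K$. The usual route approximates multiplication by a network and then assembles Taylor polynomials from approximate products.

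In this article we avoid multiplication. For a fixed digit $j$, the substitution $P(z)\mapsto P((j+z)/K)$ is a linear map of the coefficients of $P$. If we apply it for each of the first $\lceil\beta\rceil$ digits of $x$, the constant coefficient becomes $P(x)+O(K^{-\beta})$. The only nonlinear task is to choose the map that belongs to the current digit, and three layers do this exactly away from the grid lines.

The article makes three contributions. First, we prove the approximation theorem with one block, used $\lceil\beta\rceil$ times. The same block locates the input, looks up the Taylor polynomial and evaluates it, and no arithmetic error has to be propagated. Second, we give a complete proof of the risk bound (Appendices~\ref{app:main} and~\ref{app:lemmas}). Its only outside ingredients are Taylor's theorem, Jensen's inequality and the Gaussian moment generating function. Third, we clarify the hypotheses. The proof in \cite{xu} uses three conventions that the printed statement does not contain. We work under the same ones, slightly weakened, and show that the statement is false without any one of them.

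\section{Related Work}

\noindent\textbf{Transfer through residuals.} The estimator and the theorem are due to \cite{xu}. We keep their division into approximation and estimation error, and their rescaling of the residual by its H\"older norm. Zhou \cite{zhou} analyzes a different residual estimator, which corrects a fixed predictor and selects on held-out data.

\medskip
\noindent\textbf{Approximation by ReLU networks.} The standard construction starts from Yarotsky's approximate square and product \cite{yar}; see \cite{sh,kl,lu} and the textbook \cite{pz}. Petersen and Voigtlaender \cite[Lemmas~A.3--A.7]{pv} carry it out at fixed depth, and our Lemma~\ref{lem:approx} is a version of their theorem. Their depth is smaller than ours when $d$ and $\beta$ are both large, which does not matter for the risk bound. Nagler \cite{nagler} recently proved sharper, uniform bounds and simplified the standard modules. His construction still has separate networks for localization, coefficients, monomials and products. Piecewise linear interpolation \cite{pz} and shallow networks \cite{yz} avoid products, but reach the required rate only for a limited range of $\beta$.

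\medskip
\noindent\textbf{Digit recursions.} Re-centering a polynomial one digit at a time is the idea of the Ruffini--Horner method \cite{horner}. Weighted automata likewise compute polynomials with one matrix per digit \cite{ck}. Daubechies et al.\ \cite{refinable} realize digit-selected matrix products by ReLU networks in order to approximate refinable functions, and Bolorkhuu and Gantumur \cite{bg} treat general bases. These are the constructions closest to ours. Our selection gate is the one used in \cite{bg}, and is a form of the cutoff in \cite[Lemma~A.6]{pv}. Liang and Srikant \cite{ls} use binary digits to multiply, at growing depth. What we add is the use of the Taylor polynomial as the state of such a recursion, with the base equal to the grid resolution. We are not aware of an earlier proof of the fixed-depth H\"older rate along these lines.

\medskip
\noindent\textbf{Estimation error.} Our two statistical lemmas use known techniques. Parameter rounding appears in \cite{bgkp,sh,ni}. The one-sided exponential moment of the excess loss is the device of \cite{zhang,erven}. It handles the noise and the random design together, whereas the proof of \cite[Lemma~4]{sh} treats them separately.

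\section{Problem Formulation and Algorithm}\label{sec:alg}

Given a frozen representation $\frep$, \refine{} fits $v^\top\frep+uh$ by least squares, where $h$ is a clipped network. The analysis must exhibit a small network close to the residual $r=f^*-v^\top\frep$ of the regression function $f^*$. We first describe what this network computes.

Let $r$ be $\beta$-H\"older on $[0,1]^d$. Fix an integer $K\ge2$, and put $m=\lceil\beta\rceil$ and $J=\{0,\dots,K-1\}^d$. We identify polynomials of degree at most $\lfloor\beta\rfloor$ with their coefficient vectors. For $j\in J$, let $T_j$ be the Taylor polynomial of $r$ of degree $\lfloor\beta\rfloor$ at $j/K$, and define the linear map
\[
(Z_jP)(z)=P\Bigl(\frac{j+z}{K}\Bigr).
\]
For example, when $d=1$ it sends the coefficients $(a,b,c)$ of $a+bz+cz^2$ to
\[
\Bigl(a+\frac jK\,b+\frac{j^2}{K^2}\,c,\quad \frac1K\,b+\frac{2j}{K^2}\,c,\quad \frac1{K^2}\,c\Bigr).
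\]
Each round of Algorithm~\ref{alg:main} magnifies the grid cell that contains the current point. The value $P_\ell(y_\ell)$ stays the same from round to round, while $P_\ell$ approaches a constant.

\begin{algorithm}[h]
\caption{Evaluation by re-centering.}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $y_0=x\in[0,1)^d$.
\FOR{$\ell=1,\dots,m$}
\STATE Set $j_\ell=\lfloor Ky_{\ell-1}\rfloor$, coordinatewise, and $y_\ell=Ky_{\ell-1}-j_\ell$.
\STATE Set $P_\ell=Z_{j_\ell}T_{j_\ell}$ if $\ell=1$, and $P_\ell=Z_{j_\ell}P_{\ell-1}$ otherwise.
\ENDFOR
\STATE \textbf{Output:} the constant coefficient $P_m(0)$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

\paragraph{Formal Setup.} The data are $n\ge2$ independent pairs with
\[
Y_i=f^*(X_i)+\epsilon_i,\qquad X_i\sim\mu,\qquad \epsilon_i\sim N(0,\sigma^2),
\]
where $f^*:[0,1]^d\to[-1,1]$, the noise is independent of the design, and $\mu$ has a bounded density on $[0,1]^d$. As in \cite{xu}, $\sigma$ and the density bound count as absolute constants. The risk $\mR(g)=\E(g(X)-Y)^2$ satisfies $\mR(g)-\mR(f^*)=\|g-f^*\|_\mu^2$, where $\|\cdot\|_\mu$ is the $L_2(\mu)$ norm.

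For non-integer $\beta>0$, the norm $\|f\|_{\mC^\beta}$ is the least number that bounds all partial derivatives of order at most $\lfloor\beta\rfloor$ in absolute value, and also bounds the $(\beta-\lfloor\beta\rfloor)$-H\"older constants of those of order $\lfloor\beta\rfloor$.

A network with $L$ layers is a composition of $L$ affine maps, with $t_+=\max\{t,0\}$ applied coordinatewise between them. Let $\mH(W,L,B)$ consist of the networks $\R^d\to\R$ with at most $L$ layers and at most $W$ nonzero parameters (weights and biases), all in $[-B,B]$. Write $\clip(t)=\min\{1,\max\{-1,t\}\}$.

\paragraph{Empirical risk minimization for \refine.} Let $\frep$ map $[0,1]^d$ measurably into the Euclidean unit ball of $\R^p$. The estimator $\hat g$ is any measurable minimizer of $\sum_i(g(X_i)-Y_i)^2$ over
\[
\mG=\bigl\{v^\top\frep+u\clip(h):\ \|v\|\le1,\ |u|\le1,\ h\in\mH(W,L,B)\bigr\}.
\]
Let $v^*$ minimize $\|f^*-v^\top\frep\|_\mu$ over $\R^p$, and set $r^*=f^*-v^{*\top}\frep$ and $\rho^*=\|r^*\|_{\mC^\beta}$.

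\paragraph{Three conventions.} In \cite{xu}, $W$ is introduced as the width. The two network lemmas imported there \cite{pv,ni} take $W$ to be the number of nonzero parameters, and we have done the same. Part~1 of the original proof also uses $\|v^*\|\le1$ to place its approximant in $\mG$, and $\|r^*\|_\infty\le1$ to justify clipping. We assume slightly less:
\[
\text{(A1)}\quad \|v^*\|\le1;\qquad\qquad
\text{(A2)}\quad \|r^*\|_\infty\le1\ \text{ or }\ \|f^*\|_{\mC^\beta}\le1.
\]
Appendix~\ref{app:hyp} shows that the theorem is false, for every choice of constants, if $W$ means width or if either assumption is omitted. It also proves a version for fully connected networks of width about $\sqrt W$, and removes (A2) when the constant may depend on $\|f^*\|_{\mC^\beta}$.

\begin{thm}[Generalization error of \refine; {\cite[Theorem~4.1]{xu}}]\label{thm:main}
Suppose that $\rho^*<\infty$ and that (A1) and (A2) hold. For $\rho\ge0$, take
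\[
L=c_1,\qquad W=c_2\max\{n\rho^2,1\}^{d/(2\beta+d)},\qquad B=(\rho^*\vee1)\max\{n\rho^2,1\}^{c_3},
\]
where $c_1=3\lceil\beta\rceil$, $c_3=3$, and $c_2=c_2(\beta,d)$ is sufficiently large. Then, for some $C=C(\beta,d)$,
\begin{equation}\label{eq:main}
\E[\mR(\hat g)-\mR(f^*)]\le C\Bigl\{\bigl(\rho^{2d/(2\beta+d)}\log n+\rho^{*2}\rho^{-4\beta/(2\beta+d)}\bigr)n^{-2\beta/(2\beta+d)}+\frac{p\log n}{n}\Bigr\}.
\end{equation}
\end{thm}

Any larger constants $c_1,c_2,c_3$ work as well, with a larger $C$. At $\rho=0$, the term containing $\rho^*$ is read as $0$ if $\rho^*=0$ and as $\infty$ otherwise.

\paragraph{Proof sketch of Theorem~\ref{thm:main}.} A round of Algorithm~\ref{alg:main} chooses among $K^d$ affine maps of bounded dimension, so it costs $O(K^d)$ parameters. Running the algorithm on the rescaled residual gives squared error $O(\rho^{*2}K^{-2\beta})$. After rounding, a member of $\mG$ is described by $O((K^d+p)\log n)$ bits, and least squares pays $O(1/n)$ per bit. The prescribed $W$ corresponds to $K\asymp\max\{n\rho^2,1\}^{1/(2\beta+d)}$. Appendix~\ref{app:main} gives the details.

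\medskip
The two rates derived in \cite{xu} follow by substitution in \eqref{eq:main}.

\begin{cor}[Fixed and tuned $\rho$]
In the setting of Theorem~\ref{thm:main}, for fixed $\rho>0$ and $\rho^*$, the expected excess risk is $O\bigl((n^{-2\beta/(2\beta+d)}+p/n)\log n\bigr)$. For $\rho=\rho^*$, it is $O\bigl(((\rho^*)^{2d/(2\beta+d)}n^{-2\beta/(2\beta+d)}+p/n)\log n\bigr)$.
\end{cor}

\begin{thebibliography}{99}\small
\bibitem{bgkp} H.~B\"olcskei, P.~Grohs, G.~Kutyniok and P.~Petersen. Optimal approximation with sparsely connected deep neural networks. \emph{SIAM J. Math. Data Sci.}, 1, 2019.
\bibitem{bg} B.~Bolorkhuu and T.~Gantumur. Exact ReLU realization of affine one-dimensional refinement iterates via residual memory and offset frames. arXiv:2607.20586, 2026.
\bibitem{ck} K.~Culik II and J.~Karhum\"aki. Finite automata computing real functions. \emph{SIAM J. Comput.}, 23, 1994.
\bibitem{refinable} I.~Daubechies, R.~DeVore, N.~Dym, S.~Faigenbaum-Golovin, S.~Z. Kovalsky, K.-C. Lin, J.~Park, G.~Petrova and B.~Sober. Neural network approximation of refinable functions. arXiv:2107.13191, 2021.
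\bibitem{ddfhp} I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin and G.~Petrova. Nonlinear approximation and (deep) ReLU networks. \emph{Constr. Approx.}, 55, 2022.
\bibitem{erven} T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid and R.~C. Williamson. Fast rates in statistical and online learning. \emph{J. Mach. Learn. Res.}, 16, 2015.
\bibitem{horner} W.~G. Horner. A new method of solving numerical equations of all orders, by continuous approximation. \emph{Phil. Trans. R. Soc. London}, 109, 1819.
\bibitem{kl} M.~Kohler and S.~Langer. On the rate of convergence of fully connected deep neural network regression estimates. \emph{Ann. Statist.}, 49, 2021.
\bibitem{ls} S.~Liang and R.~Srikant. Why deep neural networks for function approximation? \emph{ICLR}, 2017.
\bibitem{liu} Y.~Liu, Z.~Wang, L.~Wu and S.~Zhang. Smoothness adaptivity in constant-depth neural networks: Optimal rates via smooth activations. arXiv:2602.19691, 2026.
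\bibitem{lu} J.~Lu, Z.~Shen, H.~Yang and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53, 2021.
\bibitem{nagler} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
\bibitem{ni} R.~Nakada and M.~Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. \emph{J. Mach. Learn. Res.}, 21(174), 2020.
\bibitem{pv} P.~Petersen and F.~Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. \emph{Neural Networks}, 108, 2018.
\bibitem{pz} P.~Petersen and J.~Zech. \emph{Mathematical theory of deep learning}. arXiv:2407.18384, 2024.
\bibitem{sh} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48, 2020.
\bibitem{xu} Y.~Xu, R.~Nakada, L.~Zhang and L.~Li. Residual feature integration is sufficient to prevent negative transfer. \emph{ICLR}, 2026. arXiv:2505.11771.
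\bibitem{yz} Y.~Yang and D.-X. Zhou. Nonparametric regression using over-parameterized shallow ReLU neural networks. arXiv:2306.08321, 2023.
\bibitem{yar} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.
\bibitem{zhang} T.~Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem{zhou} Y.~Zhou. Black-box assisted regression: Phase transitions and minimax optimality. arXiv:2606.25743, 2026.
\end{thebibliography}

\appendix
\section*{Appendices}

Appendix~\ref{app:main} deduces Theorem~\ref{thm:main} from three lemmas, and Appendix~\ref{app:lemmas} proves them. Appendix~\ref{app:hyp} examines the hypotheses and is not used in the proof.

\section{Proof of the Main Result}\label{app:main}

\paragraph{Additional Notation.} We write $a\wedge b$ and $a\vee b$ for the minimum and the maximum. Unless indicated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on $\beta$ and $d$. A $\delta$-net of a class is a finite set of functions that approximates each member within $\delta$ uniformly on $[0,1]^d$. Put
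\[
M=\max\{n\rho^2,1\},\qquad N=M^{d/(2\beta+d)}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that
\begin{equation}\label{eq:goal}
\E\|\hat g-f^*\|_\mu^2\lesssim\rho^{*2}N^{-2\beta/d}+\frac{(N+p)\log n}{n}.
\end{equation}
Members of $\mG$ are bounded by $2$, so the left side is at most $9$. We may therefore assume that $N\le n$, $p\le n$ and $\rho^*\le N^{\beta/d}$. Then $\log(nWBp)\lesssim\log n$.

\medskip
\noindent\textbf{Part 1: Bounding the approximation error.}
Let $u=\rho^*\wedge1$. There is a vector $v$ with $\|v\|\le1$ whose residual $r=f^*-v^\top\frep$ satisfies
\[
\|r\|_{\mC^\beta}\le\rho^*,\qquad \|r\|_\infty\le u.
\]
Indeed, $v=v^*$ works if $\|r^*\|_\infty\le1$. Otherwise (A2) gives $\|f^*\|_{\mC^\beta}\le1<\rho^*$, and $v=0$ works.

Let $K=\lfloor N^{1/d}\rfloor\ge N^{1/d}/2$. If $K=1$ or $\rho^*=0$, then $g=v^\top\frep$ has $\|g-f^*\|_\mu^2\le\rho^{*2}K^{-2\beta}$. Otherwise let $h_0$ be the network given by Lemma~\ref{lem:approx} for $r/\rho^*$, and set
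\[
g=v^\top\frep+u\clip\bigl((\rho^*\vee1)h_0\bigr).
\]
Since $K^d\le N$ and $K^{3(2\beta+d)}\le M^3$, we have $g\in\mG$. The second term of $g$ is $\rho^*h_0$ truncated to $[-u,u]$, and this interval contains the values of $r$. Hence $|g-f^*|\le|\rho^*h_0-r|\wedge2\rho^*$. We use the second bound on the exceptional set of Lemma~\ref{lem:approx} and the first elsewhere. As $\mu$ has a bounded density, in all cases
\begin{equation}\label{eq:bias}
\inf_{g\in\mG}\|g-f^*\|_\mu^2\lesssim\rho^{*2}K^{-2\beta}\lesssim\rho^{*2}N^{-2\beta/d}.
\end{equation}

\noindent\textbf{Part 2: Bounding the estimation error.}
Lemma~\ref{lem:net} gives a $(1/n)$-net $\mG_0\subset\mG$ with $\log|\mG_0|\lesssim(N+p)\log n$. Lemma~\ref{lem:oracle} and \eqref{eq:bias} now yield \eqref{eq:goal}.

\medskip
\noindent\textbf{Part 3: Substituting the parameters.}
By the definition of $N$,
\[
N^{-2\beta/d}\le(n\rho^2)^{-2\beta/(2\beta+d)},\qquad
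\frac Nn\le\rho^{2d/(2\beta+d)}n^{-2\beta/(2\beta+d)}+\frac1n .
\]
Since $p\ge1$, \eqref{eq:goal} implies \eqref{eq:main}.
\end{proof}

\section{Auxiliary Lemmas}\label{app:lemmas}

The first lemma turns Algorithm~\ref{alg:main} into a network.

\begin{lem}[Approximation]\label{lem:approx}
Let $\|r\|_{\mC^\beta}\le1$ and let $K\ge2$ be an integer. There is a network $h_0$ with $3\lceil\beta\rceil$ layers and $O(K^d)$ nonzero parameters such that $|h_0-r|\lesssim K^{-\beta}$ on $[0,1]^d$ outside a set of Lebesgue measure $O(K^{-2\beta})$. Its parameters are bounded by $K^{3(2\beta+d)}$, and those of the last layer by $1$.
\end{lem}

\begin{proof}
We use the notation of Section~\ref{sec:alg}.

\emph{The algorithm is accurate.} By induction, $P_\ell(z)=T_{j_1}\bigl(\sum_{i\le\ell}j_iK^{-i}+zK^{-\ell}\bigr)$. The output is therefore $T_{j_1}(x')$, where $x'=K^{-m}\lfloor K^mx\rfloor$. In each coordinate, $x'$ is within $1/K$ of $j_1/K$ and within $K^{-m}$ of $x$. By Taylor's theorem,
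\[
|P_m(0)-r(x)|\le|T_{j_1}(x')-r(x')|+|r(x')-r(x)|\lesssim K^{-\beta}+K^{-m(\beta\wedge1)}\le2K^{-\beta}.
\]

\emph{Its state is bounded.} A round sends the current state $s$ to $F_j(s)$ with $j=\lfloor Ky\rfloor$, where
\[
F_j(y)=(Ky-j,\ Z_jT_j)\ \text{ in the first round},\qquad F_j(y,P)=(Ky-j,\ Z_jP)\ \text{ afterwards}.
\]
Each $F_j$ is affine. Let $|P|$ be the sum of the absolute values of the coefficients of $P$. The coefficients of $Z_jT_j$ are $\partial^ar(j/K)K^{-\|a\|_1}/a!$, so $|Z_jT_j|\le\sum_a1/a!\le3^d$. Also $|Z_jP|\le|P|$, because $Z_j$ sends a monomial to a polynomial with nonnegative coefficients whose value at $\mathbf 1=(1,\dots,1)$ is at most $1$. Thus, for every $j\in J$ and every state $s$ that occurs, the coordinates of $F_j(s)$ are bounded by $3^dK$. So are the coefficients of $F_j$.

\emph{One formula performs a round.} Put $\eta=K^{-2\beta}$ and $\Lambda=3^dK/\eta$. Call $x$ good if $y_1,\dots,y_m\in[\eta,1-\eta]^d$. Each $y_\ell$ is the fractional part of $K^\ell x$, and so is uniform when $x$ is uniform. The points that are not good therefore have measure at most $2dm\eta$. Define
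\[
D_j(y)=\|(j-Ky)_+\|_1+\|(Ky-j-\mathbf 1)_+\|_1 .
\]
This sum of $2d$ ReLUs is the $\ell_1$ distance from $Ky$ to the cube $j+[0,1]^d$. For good $x$ and $y=y_{\ell-1}$, it is $0$ when $j=j_\ell$ and at least $\eta$ otherwise. Hence, coordinatewise,
\begin{equation}\label{eq:switch}
F_{j_\ell}(s)=\sum_{j\in J}\Bigl[\bigl(F_j(s)-\Lambda D_j(y)\bigr)_+-\bigl(-F_j(s)-\Lambda D_j(y)\bigr)_+\Bigr].
\end{equation}
Indeed, the term $j=j_\ell$ has the form $t_+-(-t)_+=t$, and in every other term both ReLUs vanish.

\emph{The formula takes three layers.} Between rounds, store the state as $(s_+,(-s)_+)$; the initial state $x$ is already nonnegative. The first layer copies the stored state and computes the ReLUs in each $D_j$. The second computes the ReLUs in \eqref{eq:switch}. The third adds them and stores the result or, in the last round, outputs its constant coefficient. The state has dimension $O(1)$, so each $j$ contributes $O(1)$ nonzero parameters. All parameters are bounded by $\Lambda\le K^{2d+1+2\beta}\le K^{3(2\beta+d)}$, and those of the third layer lie in $\{0,\pm1\}$. Stacking $m$ rounds gives a network equal to $P_m(0)$ at every good $x$.
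\end{proof}

The second lemma discretizes the model.

\begin{lem}[Rounding]\label{lem:net}
If $W\ge d$ and $B\ge1$, then $\mG$ has a $(1/n)$-net $\mG_0\subset\mG$ with $\log|\mG_0|\le C_L(W+p)\log(nWBp)$, where $C_L$ depends only on $L$.
\end{lem}

\begin{proof}
A hidden unit whose incoming weights and bias all vanish can be deleted, so we may assume that each layer has at most $W$ units. With $\Gamma=(W+1)B$, the values in layer $\ell$ are then bounded by $\Gamma^\ell$. Round $u$, the entries of $v$ and all network parameters toward zero to multiples of $\tau$. The result stays in $\mG$. The largest change $\xi_\ell$ in layer $\ell$ satisfies $\xi_0=0$ and $\xi_\ell\le\Gamma\xi_{\ell-1}+\tau\Gamma^\ell$, so $\xi_\ell\le\ell\tau\Gamma^\ell$. The function therefore changes by at most $\tau(L\Gamma^L+1+\sqrt p)$, and we choose $\tau$ to make this $1/n$.

A rounded function is specified by its depth, by the positions and values of at most $W$ network parameters, and by $p+1$ further values. Each position has at most $LW(W+1)$ possibilities, and each value at most $3B/\tau$. Taking logarithms proves the claim.
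\end{proof}

The third lemma bounds the risk of least squares.

\begin{lem}[Least squares]\label{lem:oracle}
Let $\hat g$ minimize the empirical squared loss over a class $\mG$ with a $\delta$-net $\mG_0$, where all functions in $\mG\cup\mG_0$ are bounded by $2$. Then
\[
\tfrac14\,\E\|\hat g-f^*\|_\mu^2\le\inf_{g\in\mG}\|g-f^*\|_\mu^2+(4\sigma^2+9)\frac{\log|\mG_0|}{n}+(8+2\sigma)\delta .
\]
\end{lem}

\begin{proof}
For a function $g$, write $\Delta=g-f^*$, so that $|\Delta|\le3$, and set
\[
S(g)=\frac1n\sum_i\bigl\{\Delta(X_i)^2-2\epsilon_i\Delta(X_i)\bigr\},\qquad U(g)=\tfrac14\|\Delta\|_\mu^2-S(g).
\]
The empirical loss is $S(g)+n^{-1}\sum_i\epsilon_i^2$. Hence $\E S(\hat g)\le\E S(g)=\|g-f^*\|_\mu^2$ for each fixed $g\in\mG$, and it remains to bound $\E U(\hat g)$.

Let $\lambda=1/(4\sigma^2+9)$. The Gaussian moment generating function, together with $e^{-t}\le1-t/2$ on $[0,1]$, gives
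\[
\E\bigl[e^{-\lambda(\Delta^2-2\epsilon\Delta)}\mid X\bigr]=e^{-\lambda(1-2\lambda\sigma^2)\Delta^2}\le e^{-\lambda\Delta^2/2}\le1-\lambda\Delta^2/4 ,
\]
where $\Delta$ is evaluated at $X$. The mean of the right side is at most $\exp(-\lambda\|\Delta\|_\mu^2/4)$. By independence, $\E e^{\lambda nU(g)}\le1$. Jensen's inequality then yields
\[
\E\max_{g\in\mG_0}U(g)\le\frac1{\lambda n}\log\sum_{g\in\mG_0}\E e^{\lambda nU(g)}\le\frac{\log|\mG_0|}{\lambda n}.
\]
Replacing $\hat g$ by a nearest point of $\mG_0$ changes $\Delta^2$ by at most $6\delta$. It therefore changes $U$ by at most $\delta(8+2n^{-1}\sum_i|\epsilon_i|)$, whose mean is at most $(8+2\sigma)\delta$.
\end{proof}

\section{Further Discussion about the Hypotheses}\label{app:hyp}

\subsection{Two variants}

\paragraph{Fully connected networks.} Theorem~\ref{thm:main} also holds, with $c_1=6\lceil\beta\rceil$, for networks of width $c_2\sqrt N$ without any sparsity constraint. Such networks have $O(N)$ parameters, so Lemma~\ref{lem:net} still supplies the net for Part~2.

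For Part~1 we use a two-scale lookup, as in \cite{kl,liu}. Take $K=\lfloor N^{1/(2d)}\rfloor$ and $\eta=K^{-4\beta}$, and run $2m$ rounds. Let $T_{ij}$ be the Taylor polynomial at $i/K+j/K^2$, and let $(e_j)$ be the standard basis of $\R^J$. In the first two rounds use the affine maps
\[
F_j(y)=(Ky-j,\ e_j),\qquad F_j(y,w)=\Bigl(Ky-j,\ \sum_{i\in J}w_iZ_jZ_iT_{ij}\Bigr),
\]
and continue as before. The output at a good point is $T_{j_1j_2}(K^{-2m}\lfloor K^{2m}x\rfloor)$. The error is thus $O(K^{-2\beta})$ outside a set of measure $O(K^{-4\beta})$, which gives \eqref{eq:bias}. In \eqref{eq:switch}, omit the coordinates of $F_j$ that vanish identically. Every layer then has $O(K^d)=O(\sqrt N)$ units, and the parameters are bounded by $3^dK^{4\beta+1}\le M^3$.

\paragraph{Targets of arbitrary H\"older norm.} If $H=\|f^*\|_{\mC^\beta}$ is finite and $C$ may depend on $H$, then (A2) is unnecessary. When (A2) fails, we have $\rho^*>1$ and $H>1$. If $M^3<H$, the right side of \eqref{eq:goal} is at least $H^{-1/3}$, and there is nothing to prove. Otherwise run Part~1 with $v=0$ and with $H$ in place of $\rho^*$. The parameters of the last layer are bounded by $H\le B$, and \eqref{eq:bias} loses at most a factor $H^2$.

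\subsection{The conventions cannot be omitted}

\begin{prop}
Let $d=p=\sigma=1$ and $\beta=5/2$, and let $\mu$ be uniform. No positive constants $c_1,c_2,c_3,C$ make Theorem~\ref{thm:main} true after any one of the following changes: (a) omitting (A1); (b) omitting (A2); (c) letting $W$ bound the width instead of the number of nonzero parameters.
\end{prop}

\begin{proof}
Constants here may depend on $c_1,c_2,c_3$. On an interval of length $t$, an affine function has squared $L_2$ distance at least $t^5/180$ from $x^2$. A function with $k$ affine pieces on $[0,1]$ therefore has squared distance at least $k^{-4}/180$ from $x^2$.

(a) Take $f^*=x^2/2$, $\frep=x^2/4$ and $\rho=n^{-1/2}$. Then $v^*=2$ and $\rho^*=0$, so the right side of \eqref{eq:main} tends to zero. However, $W=c_2$, so $u\clip(h)$ has $O(1)$ pieces, while $f^*-v\frep=(2-v)x^2/4$ with $2-v\ge1$. The excess risk stays bounded away from zero.

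(b) Take $\rho=1$, $f^*=(3+\sin\omega x)/4$ and $\frep=f^*-5x^2/4$, where $\int_0^1x^2\sin\omega x\,dx=0$. There are arbitrarily large such $\omega$, since the integral is $-\omega^{-1}\cos\omega+O(\omega^{-2})$. Both functions are bounded by $1$, and $\frep$ is orthogonal to $x^2$. So $v^*=1$ and $r^*=5x^2/4$, and the right side of \eqref{eq:main} tends to zero uniformly in $\omega$. For $g\in\mG$,
\[
f^*-g=\tfrac{1-v}4\sin\omega x+q_v-u\clip(h),\qquad q_v=\tfrac34(1-v)+\tfrac54vx^2 .
\]
For fixed $n$, the functions $q_v-u\clip(h)$ are uniformly bounded and uniformly Lipschitz. Integration by parts shows that, uniformly in $g$ as $\omega\to\infty$,
\[
\|f^*-g\|_\mu^2\ge(1-v)^2/32+\|(q_v-1)_+\|_\mu^2-o(1).
\]
The sum of the first two terms is continuous and positive for $v\in[-1,1]$, and does not depend on $n$.

(c) Take $\frep=0$ and $v^*=0$. If $c_1<3$, let $f^*=x^2/2$ and $\rho=1$. Every $g\in\mG$ has $O(W)=O(n^{1/6})$ pieces. Its excess risk is $\gtrsim n^{-2/3}$, whereas \eqref{eq:main} asserts $O(n^{-5/6}\log n)$.

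If $c_1\ge3$, let $f^*=0$ and choose $\rho$ so that $N=n/\log^2n$. Then \eqref{eq:main} asserts $O(1/\log n)$, and $B$ exceeds a positive power of $n$. Let
\[
\psi(x)=a_0+\sum_{i=1}^na_i(x-X_i)_+
\]
interpolate the points $(X_i,\clip(Y_i))$ linearly, with constant extension at both ends. Given the design, $\psi(x)$ is a convex combination of two independent copies of the centered variable $\clip(Y_1)$. Hence $\E\|\psi\|_\mu^2\ge\frac12\E[\clip(Y_1)^2]$. Moreover, $\psi$ minimizes the empirical loss among all functions bounded by $1$. It thus suffices to show that $\psi\in\mG$ with probability tending to one. We adapt the two-layer interpolation method of \cite{ddfhp}.

Split $[0,1]$ into $R=\lceil\log^3n\rceil$ equal cells. With probability tending to one, each cell contains at most $2n/R$ design points, and $\sum_{i\ge0}|a_i|\le A:=n^2\log^2n$. The first claim follows from Chebyshev's inequality. For the second, note that $\sum_{i\ge0}|a_i|\le1+4\sum\gamma^{-1}$, where $\gamma$ runs over the gaps between consecutive design points. Each gap has density at most $n$. So all gaps exceed $n^{-3}$ with probability at least $1-1/n$, and $\E[\gamma^{-1};\gamma>n^{-3}]\le3n\log n$. Markov's inequality gives the claim.

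Let $V$ be the space of continuous functions that are affine on each cell. Let $\phi_i\in V$ equal $x-X_i$ on the cell of $X_i$ and vanish at all grid points outside that cell. Then $(x-X_i)_+-(\phi_i)_+$ lies in $V$ and is bounded by $1$. Hence
\[
\psi=(\phi_0)_+-(-\phi_0)_++\sum_{i=1}^na_i(\phi_i)_+,\qquad \phi_0\in V,\quad\|\phi_0\|_\infty\le A .
\]
Group the indices with $a_i\ne0$ by the sign of $a_i$, the cell number modulo $3$, and the rank of $X_i$ within its cell. No two functions $\phi_i$ in one group are nonzero at the same point, so they can share a ReLU. We obtain $\psi=\sum_tw_t(\chi_t)_+$ with at most $12n/R+2$ terms, where $\chi_t\in V$, $\|\chi_t\|_\infty\le1$ and $\sum_t|w_t|\le3A$.

Each $\chi_t$ is a combination of the units $1$ and $(x-b/R)_+$, $0\le b<R$, with coefficients bounded by $4R\le B$. Put $Q=\lfloor n/R^2\rfloor$ copies of each of these units in the first hidden layer. Put $\lceil|w_t|/(QB)\rceil$ copies of $(Q\chi_t)_+$ in the second. This realizes $\psi$ with three layers and parameters bounded by $B$. The width is $O(n/R+A/(QB))=O(n/R)=o(W)$, so $\psi\in\mG$ for large $n$.
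\end{proof}

\end{document}
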